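# The Order of Independence Needed in the Infinite Flow Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider products of random $m\times m$ stochastic matrices with weak feedback and a positive common steady state in expectation. For independent matrices, the Infinite Flow Theorem of Touri and Nedić states that ergodicity is equivalent to infinite flow. We show that $r$-wise independence is enough for a finite $r$, and that the least such $r$ lies between $2^{m-4}$ and $2^{m+1}$. If the diagonal entries are also uniformly bounded away from zero, the least order is exactly $\lfloor m/2\rfloor+1$, and this remains true when the steady state is replaced by a uniformly positive absolute probability sequence. With such a sequence and only weak feedback, a finite order still suffices, but it cannot be bounded in terms of $m$ alone. In each case we also describe the limit of the product when the flow is not infinite. We apply the results to gossip and link failure models.

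**Index Terms**—Ergodicity, product of random stochastic matrices, infinite flow, limited independence, evolving sets.

## I. INTRODUCTION

Touri and Nedić [1], [2] proved that an independent random model with weak feedback and a positive common steady state in expectation is ergodic exactly when it has infinite flow. They later replaced the steady state by a uniformly positive absolute probability sequence (class $\mathcal P^*$) and identified the limiting clusters [3]. Deterministic chains in this class were studied further in [4], [5]. Dependent models have been treated under stationarity [6], mixing [7], or hypotheses on conditional expectations given the past [3], [8], [9].

The theorem of [1] contains the second Borel–Cantelli lemma, which needs only pairwise independence [10]. It is therefore natural to ask how much independence the theorem itself needs. Such questions have been studied for random walks [11] and random graphs [12], but to our knowledge not for the ergodicity of random averaging. In an $r$-wise independent model, a matrix can be a function of $r$ earlier ones. Hypotheses on the marginal laws then do not pass to the conditional laws, and the supermartingale argument of [1], [3] is unavailable. We obtain the following answers, where $\gamma$ is the feedback constant and $p$ is a lower bound on the absolute probabilities.

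| Hypotheses on the marginal laws | Sufficient order | Insufficient order |
|---|---|---|
| Weak feedback, common steady state $\pi>0$ | $2^{m+1}-2$ | $2^{m-4}-1$, for $m\ge 6$ |
| Strong feedback, class $\mathcal P^*$ | $\lfloor m/2\rfloor+1$ | $\lfloor m/2\rfloor$ |
| Weak feedback, class $\mathcal P^*$ | $41/(\gamma p^2)$ | Any order not depending on $\gamma,p$, for $m=6$ |

The first row strengthens the theorem of [1]. The third strengthens [3, Theorem 4] for independent models whose expected chain is in $\mathcal P^*$. We do not extend the adapted case of that theorem.

Several tools are borrowed. Cutting time according to accumulated flow comes from [1]. Evolving sets are due to Morris and Peres [13], and were used for time-varying chains in [14], [15]. Truncated inclusion–exclusion and low-degree minorants are standard in the study of limited independence [16], [17], as are parity constructions.

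Section II sets up the problem, and Section III gives the counterexamples. Section IV reduces agreement to a lower bound on influence, which we establish in Section V. The main theorem is in Section VI and its applications are in Section VII.

*Notation and Basic Terminology.* Let $m\ge2$ and $[m]=\{1,\dots,m\}$. We write $\mathbf 1_S$ for the indicator vector of $S\subseteq[m]$, with $\mathbf 1_i=\mathbf 1_{\{i\}}$ and $\mathbf 1=\mathbf 1_{[m]}$. A set is *nontrivial* if it is neither $\emptyset$ nor $[m]$. For a weight vector $w$, let $w_S=\sum_{i\in S}w_i$. For a matrix $W$, let $W^i$ be its $i$th column, and let
$$W_{iT}=\sum_{j\in T}W_{ij},\qquad W_{ST}=\sum_{i\in S}W_{iT},\qquad W_S=W_{SS^c}+W_{S^cS}.$$
A bar denotes expectation, as in $\bar W=E[W]$.

## II. PROBLEM FORMULATION AND TERMINOLOGY

A *random model* is a sequence $\{W(k)\}_{k\ge0}$ of random $m\times m$ row-stochastic matrices. It is *$r$-wise independent* if every collection of at most $r$ of its matrices is independent. It drives the dynamics
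$$x(k+1)=W(k)x(k),\qquad k\ge t,$$
so that $x(k)=\Phi(k,t)x(t)$ with $\Phi(k,t)=W(k-1)\cdots W(t)$.

A deterministic chain is *ergodic* if, for every $t$, $\Phi(k,t)$ converges to a matrix with identical rows. It has *infinite flow* if $\sum_kW_S(k)=\infty$ for every nontrivial $S$. Equivalently, its *infinite flow graph*, whose edges are the pairs $\{i,j\}$ with $\sum_k(W_{ij}(k)+W_{ji}(k))=\infty$, is connected. A random model has one of these properties if almost every realization does.

Let $G^\infty$ be the infinite flow graph of $\{\bar W(k)\}$. The model is *infinite flow stable* if the following holds almost surely: $\Phi(k,t)$ converges for every $t$, and rows $i$ and $j$ of the limit agree for every $t$ exactly when $i$ and $j$ lie in the same component of $G^\infty$.

The next two definitions, taken from [1]–[3], involve only the marginal laws.

**Definition 1:** Let $\gamma\in(0,1]$. The model has *weak feedback* with constant $\gamma$ if
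$$E\big[(W^i(k))^TW^j(k)\big]\ge\gamma\big(\bar W_{ij}(k)+\bar W_{ji}(k)\big)\quad\text{for all }i\ne j\text{ and all }k.$$
It has *strong feedback* if $W_{ii}(k)\ge\gamma$ a.s. for all $i,k$. Strong feedback implies weak feedback.

**Definition 2:** The model is in *class $\mathcal P^*$* with constant $p>0$ if there are deterministic stochastic vectors $\pi(k)\ge p\mathbf 1$ with $\pi(k+1)^T\bar W(k)=\pi(k)^T$ for all $k$. If $\pi(k)=\pi$ for all $k$, it has the *common steady state* $\pi>0$ in expectation.

## III. NECESSARY ORDERS OF INDEPENDENCE

### A. Strong Feedback

We build two groups of agents that communicate infinitely often, but in which almost all the effect of each communication is erased.

A *block* consists of a finitely supported product law $\mu$ on a finite sequence of stochastic matrices, together with two laws $\nu^+,\nu^-$ on the support of $\mu$. It has *order* $d\ge1$ if:

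- each of $\nu^\pm$ agrees with $\mu$ on every set of at most $d-1$ coordinates;
- $(\nu^++\nu^-)/2$ agrees with $\mu$ on every set of at most $d$ coordinates.

We use two operations on blocks.

*Concatenation* takes the products of the laws $\mu$, of the laws $\nu^+$, and of the laws $\nu^-$. It preserves order $d$, because $d$ coordinates either lie in one block or meet each block in at most $d-1$ places. The same holds for infinite concatenations.

*Triggering by a matrix $A\neq I$* adds a first coordinate. Choose $\theta<1$, the reciprocal of an integer, so small that $\theta\nu^\pm\le\mu$. With $\delta_A$ the point mass at $A$, set
$$\tilde\mu=(\theta\delta_A+(1-\theta)\delta_I)\otimes\mu,\qquad \tilde\nu^\pm=\theta\delta_A\otimes\nu^\pm+\delta_I\otimes(\mu-\theta\nu^\pm).$$
Then $\tilde\nu^\pm-\tilde\mu=\theta(\delta_A-\delta_I)\otimes(\nu^\pm-\mu)$. Any marginal of this difference that omits the first coordinate vanishes, so triggering raises the order by one. Under $\tilde\nu^+$, the first matrix is $A$ with probability $\theta$, and in that case the rest has law $\nu^+$.

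**Lemma 1:** Let $1\le j<n$ and $\epsilon>0$. There is a block of order $n-j$ with the following properties. Its matrices are $n\times n$, involve only the agents $j,\dots,n$, have diagonal entries at least $1/2$, and have symmetric $\mu$-means. The total $\mu$-expected flow on each edge $\{i,i+1\}$, $j\le i<n$, is at least $1/2$. Under $\nu^+$, for every input $x\in[0,1]^n$, the output $y$ satisfies
$$E\Big(\max_{i\ge j}y_i-\max_{i>j}x_i\Big)^+\le\epsilon. \tag{1}$$

*Proof:* For $j=n-1$, take $L\ge1$ steps with $2^{-L}\le\epsilon$. Under $\mu$, at each step a fair coin decides whether agent $n-1$ moves halfway to agent $n$ or the reverse. Under $\nu^+$ all steps are of the first kind, and under $\nu^-$ all are of the second. This block has order one and the stated properties.

For $j<n-1$, take the block for $(j+1,\epsilon')$ and trigger it by the matrix $A$ that averages agents $j$ and $j+1$. Concatenate $K/\theta$ copies, where $K$ is a positive integer. Only (1) needs verification.

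Observe $v=\max_{i>j}x_i$ between copies, and let $v_0$ be its initial value. A copy starting with $I$ cannot increase $v$. Since $A$ does not change the agents $i>j+1$, a copy starting with $A$ gives $v$ an expected positive increment of at most $\epsilon'$. Thus the sum $D$ of the positive increments satisfies $E[D]\le K\epsilon'$.

Each occurrence of $A$ replaces $x_j$ by at most $(x_j+v_0+D)/2$, and nothing else changes $x_j$. If $A$ occurs $T$ times, then $\max_{i\ge j}y_i\le v_0+D+2^{-T}$. Moreover,
$$E[2^{-T}]=(1-\theta/2)^{K/\theta}\le e^{-K/2}.$$
Choose $K$ and then $\epsilon'$ so that $e^{-K/2}+K\epsilon'\le\epsilon$. ■

**Theorem 1:** For every $m\ge2$, there is a $\lfloor m/2\rfloor$-wise independent model with $W_{ii}(k)\ge1/2$ whose expected chain is symmetric and has infinite flow, and whose realizations fail to be ergodic with probability at least $1/2$.

*Proof:* Let $n=\lfloor m/2\rfloor$. If $n=1$, let one fair coin decide whether all matrices equal $I$ or all equal $\frac12(I+\frac1m\mathbf 1\mathbf 1^T)$.

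For $n\ge2$, use agents $1,\dots,n$ and $1',\dots,n'$, with one extra agent $o$ if $m$ is odd. Let $A$ move each of $1$, $1'$ and, if present, $o$ halfway to their mean. For $s\ge1$, take the block of Lemma 1 with $j=1$ and $\epsilon=2^{-s}$, and apply each of its matrices simultaneously to both groups. Trigger it by $A$, with parameter $\theta_s$, and let *stage* $s$ consist of $1/\theta_s$ copies.

Concatenate all stages and give the model the law $(\nu^++\nu^-)/2$. The order is $n$, so the model is $n$-wise independent with the marginals of $\mu$. Each stage contributes a fixed positive expected flow to each edge of a fixed connected graph. Hence the expected chain has infinite flow.

Work under $\nu^+$, and start at stage $s$ with value $0$ on the first group and $1$ elsewhere. As in Lemma 1, the positive increments of $\max_ix_i$ between copies have expected sum at most $\sum_{l\ge s}2^{-l}$. The same holds for $\max_i(1-x_{i'})$. Consensus requires the two sums to total at least $1$. The $\nu^+$-probability of ergodicity is therefore at most $2^{2-s}$ for every $s$, so it is zero. ■

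### B. Weak Feedback

Weak feedback allows a value to be moved at random between two agents without dilution, for as long as a counter lasts.

**Theorem 2:** Each of the following classes contains a model with weak feedback whose expected chain has infinite flow and whose realizations fail to be ergodic with probability at least $1/2$:

1. for every $m\ge6$, the $(2^{m-4}-1)$-wise independent models with a common steady state $\pi>0$ in expectation;
2. for $m=6$ and every $r$, the $r$-wise independent models in $\mathcal P^*$.

*Proof:* 1) Let $M=2^{m-5}$. Take five agents $a_0,a_1,b_0,b_1,z$ of weight $M$, and $m-5$ counter agents of weights $1,2,4,\dots,M/2$. Let $w$ be the weight vector and $\pi=w/w_{[m]}$. For $0\le j<M$, let $R_j$ be the set of counter agents of total weight $j$. For $j\ge1$, let $u_j$ be the stochastic vector proportional to $w$ on $R_j$ and zero elsewhere.

Time is divided into phases of $M$ steps, alternately of types $a$ and $b$. Each matrix is a function of its own fair bit $\xi$. We describe type $a$; type $b$ exchanges the letters $a$ and $b$. Agents $b_0,b_1$ keep their values, and the rows indexed by $V=[m]\setminus\{b_0,b_1\}$ are supported on $V$. In each step we first prescribe the rows in a set $F$.

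- *Loading step.* Here $F=\{a_0\}\cup R_{M-1}$, and every row in $F$ is $\mathbf 1_{a_\xi}$.
- *Counting steps $j=M-1,\dots,1$.* Here $F=\{a_0,a_1\}\cup R_{j-1}$. The rows in $R_{j-1}$ equal $u_j$. Row $a_s$ is $(1-\frac1{4M})\mathbf 1_{a_{s+\xi}}+\frac1{4M}u_j$, with subscripts taken modulo $2$.

Every row in $V\setminus F$ equals $\rho/w_{V\setminus F}$, where
$$\rho_i=w_i-\sum_{\ell\in F}w_\ell\bar W_{\ell i},\qquad i\in V. \tag{2}$$
In the loading step, $\rho_{a_s}=1/2$. In counting step $j$, $\rho_{a_s}=1/4$ and $\rho_i=w_i/(2j)$ for $i\in R_j$. In all other cases $\rho_i=w_i$. Thus $\rho$ is positive on $V$, and by (2) it sums to $w_{V\setminus F}$. The matrices are therefore stochastic, and $\pi^T\bar W(k)=\pi^T$.

Row $z$ is positive on $V$, all off-diagonal entries outside $V\times V$ vanish, and only finitely many matrices occur. This gives weak feedback. It also makes $z$ adjacent to every other agent in $G^\infty$.

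Suppose a phase of type $a$ begins with $x_{a_\xi}=1$, where $\xi$ is its loading bit. After loading, $a_0$ and all agents of $R_{M-1}$ have value $1$. If $a_s$ and $R_j$ have value $1$ before counting step $j$, whose bit is $\xi$, then $a_{s+\xi}$ and $R_{j-1}$ have value $1$ after it. Hence the phase ends with $x_{a_\sigma}=1$, where $\sigma$ is the parity of its counting bits. The following phase does not change this value. The same argument applies to the value $0$ in phases of type $b$.

Group the $M-1$ counting bits of each phase with the loading bit of the next phase of the same type. Let $\zeta$ be a fair bit. Given $\zeta$, let the groups be independent and uniform over the strings of parity $\zeta$, and let the first two loading bits be fair and independent of everything else.

Any $2M-1$ bits contain at most one complete group. Given $\zeta$, the incomplete groups are uniform, and averaging over $\zeta$ makes the complete group uniform. So the model is $(2M-1)$-wise independent.

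Start with $x_{a_0}=x_{a_1}=1$ and $x_{b_0}=x_{b_1}=0$. If $\zeta=0$, each later loading bit equals the corresponding $\sigma$. Both values $0$ and $1$ then survive forever.

2) Let $M\ge2$ be arbitrary. Use a single counter agent $c$, with $R_j=\{c\}$ and $u_j=\mathbf 1_c$ for all $j\ge0$, and let its weight vary. Loading raises $w_c$ from $1/4$ to $M-3/4$, and each counting step lowers it by $1$. Set $w_z=M-w_c$, so that the total weight is constant.

In (2), use the weight before the step for $w_i$ and the weights after the step for $w_\ell$. Use the latter also in the normalization $w_{V\setminus F}$. Now $\rho_{a_s}=3/8$ in a loading step, while $\rho_{a_s}=1/4$ and $\rho_c=1/2$ in a counting step. The other entries equal $w_i>0$. The normalized weights place the model in $\mathcal P^*$ with $p=1/(20M)$, and the rest of the proof is unchanged. Take $2M-1\ge r$. ■

## IV. FLOW AND INFLUENCE WITHIN A COMPONENT

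If $X_k\in[0,m]$ are finitely many pairwise independent variables and $Z=\sum_kE[X_k]>0$, then their sum has variance at most $mZ$. Hence
$$\Pr\Big(\sum_kX_k\le Z/2\Big)\le 4m/Z. \tag{3}$$

**Lemma 2:** The infinite flow graph of a pairwise independent model equals $G^\infty$ almost surely.

*Proof:* Let $X_k=W_{ij}(k)+W_{ji}(k)$. If $\sum_kE[X_k]$ is finite, so is $\sum_kX_k$ a.s. Otherwise, apply (3) to the partial sums. ■

Fix a component $C$ of $G^\infty$. Let $B_t=\sum_{k\ge t}W_C(k)$ and $\beta_t=E[B_t]$. Then $\beta_t\to0$, and $B_t\to0$ a.s. For $x\ge0$, define the *influence*
$$Y_t(x)=\liminf_{k\to\infty}\ \min_{i\in C}\,[\Phi(k,t)x]_i,$$
and write $Y_t(S)=Y_t(\mathbf 1_S)$. The map $Y_t$ is monotone, positively homogeneous and superadditive. It depends only on $\{W(k)\}_{k\ge t}$, and $Y_t(x)=Y_{t+1}(W(t)x)$.

For $x\in[0,1]^m$ we have
$$\min_{i\in C}\,[W(k)x]_i\ge\min_{i\in C}x_i-W_C(k). \tag{4}$$
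In particular, $Y_t(C)\ge1-B_t$.

**Lemma 3:** Consider a realization with $B_0<\infty$. Suppose that, for some $\delta>0$ and infinitely many $t$,
$$\max\{Y_t(S),\,Y_t(C\setminus S)\}\ge\delta\quad\text{for all }S\subseteq C. \tag{5}$$
Then, for every starting time and starting vector, the values $x_i(k)$, $i\in C$, converge to a common limit.

*Proof:* We may assume the starting vector lies in $[0,1]^m$. Let $a_k$ and $b_k$ be the minimum and maximum of $x(k)$ on $C$. By (4), applied to $x(k)$ and to $\mathbf 1-x(k)$, they have limits $a\le b$.

Take $t$ satisfying (5), and let $S=\{i\in C:x_i(t)\ge(a_t+b_t)/2\}$. Then
$$x(t)\ge a_t\mathbf 1_C+\tfrac{b_t-a_t}2\mathbf 1_S,\qquad \mathbf 1-x(t)\ge(1-b_t)\mathbf 1_C+\tfrac{b_t-a_t}2\mathbf 1_{C\setminus S}.$$
Applying $Y_t$ and adding gives
$$a+1-b\ge(a_t+1-b_t)(1-B_t)+\delta(b_t-a_t)/2.$$
Letting $t\to\infty$ along these times yields $b=a$. ■

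## V. SUFFICIENCY OF INFINITE FLOW

We say that *$C$ agrees* if the conclusion of Lemma 3 holds almost surely.

### A. Strong Feedback

Here, spreading influence to one more agent costs one order of independence.

**Lemma 4:** Fix marginal laws with strong feedback and in class $\mathcal P^*$. For every $d\ge0$ and $\epsilon>0$ there is $\delta>0$ such that
$$\Pr(Y_t(S)<\delta)\le\epsilon$$
for every $t$, every nonempty $S\subseteq C$ with $|C\setminus S|=d$, and every $(d+1)$-wise independent law of $\{W(k)\}_{k\ge t}$ with these marginals.

*Proof:* For nonempty $S\subseteq C$ and $W=W(k)$, we claim that
$$W\mathbf 1_S\ge e^{-2W_S/\gamma}\mathbf 1_S+\frac\gamma{2m}\sum_{\ell\in C\setminus S}W_{\ell S}\mathbf 1_{S\cup\{\ell\}}. \tag{6}$$
This is clear at coordinates outside $S$. For $i\in S$, put $a=W_{iS}-\frac\gamma{2m}\sum_{\ell\in C\setminus S}W_{\ell S}$. Then $a\ge\gamma/2$ and $0\le1-a\le W_S$. So $\ln a\ge-(1-a)/a\ge-2W_S/\gamma$, which proves (6).

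We use induction on $d$. For $d=0$, (6) gives $Y_t(C)\ge e^{-2B_t/\gamma}$. Since $E[B_t]\le\beta_0$, Markov's inequality settles this case.

Let $d\ge1$ and $X_k=\sum_{\ell\in C\setminus S}W_{\ell S}(k)$. By Definition 2,
$$\pi_S(k)-\pi_S(k+1)=\sum_{i\notin S}\pi_i(k+1)\bar W_{iS}(k)-\sum_{i\in S}\pi_i(k+1)\bar W_{iS^c}(k).$$
Summing over an interval gives $p\sum_k\bar W_{SS^c}(k)\le1+\sum_k\bar W_{S^cS}(k)$, which is the approximate reciprocity of [5]. Since $W_{S^cS}(k)\le X_k+W_C(k)$, we obtain
$$\sum_{k=t}^\tau\bar W_S(k)\le\frac2p\Big(1+\beta_0+\sum_{k=t}^\tau E[X_k]\Big). \tag{7}$$

The left side diverges as $\tau\to\infty$, because $S$ is a nonempty proper subset of a component. With $K=16m/\epsilon$, we can therefore choose $\tau$ so that $Z=\sum_{k=t}^\tau E[X_k]$ lies in $[K,K+m]$. The left side of (7) is then at most $K'=2(1+\beta_0+K+m)/p$.

Let $\delta'$ be the constant for $(d-1,\epsilon/16)$. If $\bar W_{\ell S}(k)>0$, reweight the probability measure by the density $W_{\ell S}(k)/\bar W_{\ell S}(k)$. Under the new measure, the matrices after time $k$ keep their marginals and are $d$-wise independent. By the induction hypothesis, the variable
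$$X'=\sum_{k=t}^\tau\sum_{\ell\in C\setminus S}W_{\ell S}(k)\,\mathbb I\{Y_{k+1}(S\cup\{\ell\})<\delta'\}$$
has mean at most $\epsilon Z/16$. By (3) and Markov's inequality, each of the inequalities
$$\sum_{k=t}^\tau X_k\ge Z/2,\qquad X'\le Z/4,\qquad \sum_{k=t}^\tau W_S(k)\le4K'/\epsilon$$
fails with probability at most $\epsilon/4$. When all three hold, iterating (6) gives
$$Y_t(S)\ge e^{-8K'/(\gamma\epsilon)}\frac\gamma{2m}\sum_{k=t}^\tau\sum_{\ell\in C\setminus S}W_{\ell S}(k)Y_{k+1}(S\cup\{\ell\})\ge e^{-8K'/(\gamma\epsilon)}\frac{\gamma\delta'K}{8m}.$$
The last constant does not depend on $t$, $S$ or the joint law. ■

**Theorem 3:** If the model has strong feedback, is in $\mathcal P^*$, and is $(\lfloor|C|/2\rfloor+1)$-wise independent, then $C$ agrees.

*Proof:* The larger of $S$ and $C\setminus S$ is nonempty and misses at most $\lfloor|C|/2\rfloor$ elements of $C$. Given $\epsilon>0$, Lemma 4 provides $\delta>0$ such that, for each $t$, (5) holds with probability at least $1-2^m\epsilon$. It then holds infinitely often with at least this probability. Apply Lemma 3 and let $\epsilon\to0$. ■

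### B. Weak Feedback

Without strong feedback, a set can lose its influence in one step, so we follow it by the evolving set process [13]. For $S\ne C$, let $Q_k(S,\cdot)$ be the conditional law, given $W(k)$, of
$$\{i\in[m]:W_{iS}(k)\ge U\},$$
where $U$ is an independent uniform variable on $(0,1]$. Set $Q_k(C,C)=1$, and let $q_k(S)=1-Q_k(S,S)$.

Agent $i$ belongs to the random set with conditional probability $W_{iS}(k)$. Hence, for $S\subsetneq C$,
$$W(k)\mathbf 1_S=\sum_TQ_k(S,T)\mathbf 1_T,\qquad q_k(S)\le W_S(k),\qquad \sum_{T\not\subseteq C}Q_k(S,T)\le W_C(k). \tag{8}$$

**Lemma 5:** Assume weak feedback and class $\mathcal P^*$. Let $S\subsetneq C$, let $T$ have law $\bar Q_k(S,\cdot)$, and put $\Delta=\pi_T(k+1)-\pi_S(k)$. Then
$$E[\Delta]=0,\qquad E[\Delta^2]\ge\gamma p^2\,\bar W_S(k),\qquad \Pr(\Delta>0)\ge\tfrac12\gamma p\,\bar W_S(k).$$

*Proof:* The first claim follows from (8) and Definition 2. Generate $T,T'$ from the same $W(k)$ with independent uniform variables, and let $\Delta,\Delta'$ be the corresponding increments. The two sets are nested, so $|\Delta-\Delta'|\ge p|T\triangle T'|$. By weak feedback,
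$$E|T\triangle T'|=2E\sum_iW_{iS}(k)W_{iS^c}(k)=2\sum_{a\in S,\,b\notin S}E\big[(W^a(k))^TW^b(k)\big]\ge2\gamma\bar W_S(k).$$
Since $\Delta,\Delta'$ are conditionally i.i.d., $E[\Delta\Delta']\ge0$. Hence
$$2E[\Delta^2]\ge E[(\Delta-\Delta')^2]\ge p^2E|T\triangle T'|.$$
Finally, $\Delta\le1$ and $E[\Delta]=0$ give
$$4\Pr(\Delta>0)\ge2E|\Delta|\ge E|\Delta-\Delta'|\ge p\,E|T\triangle T'|.\qquad■$$

A one-element component agrees by (4), so assume $|C|\ge2$ and fix $i_0\in C$. A *path from time $t$* is a sequence $\alpha=(S_t,\dots,S_\tau)$ with $S_t=\{i_0\}$, $S_\tau=C$, and $\emptyset\ne S_k\subsetneq C$ for $k<\tau$. A time $k\in[t,\tau)$ is a *jump* if $S_{k+1}\ne S_k$, and a *hold* otherwise. Let $j(\alpha)$ be the number of jumps, and put
$$g(\alpha)=\prod_{\text{jumps}}\bar Q_k(S_k,S_{k+1}),\qquad z(\alpha)=\big(q_k(S_k)\big)_{\text{holds}},\qquad h(\alpha)=\sum_{\text{holds}}\bar q_k(S_k).$$

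Let $\Gamma_L=\sum_{l=0}^L(-1)^l\sigma_l$, where $\sigma_l$ is the $l$th elementary symmetric polynomial. For odd $L$ and $z_k\in[0,1]$, the Bonferroni inequalities give
$$\Gamma_L(z)\le\prod_k(1-z_k)\le\Gamma_L(z)+\frac{(\sum_kz_k)^{L+1}}{(L+1)!}. \tag{9}$$

**Lemma 6:** Let $J,L$ be positive integers with $L$ odd, and let $H,c>0$. Suppose that for every large $t$ there is a finite family $\mathcal A_t$ of paths from time $t$, each with $j(\alpha)\le J$ and $h(\alpha)\le H$, such that
$$\sum_{\alpha\in\mathcal A_t}g(\alpha)\,\Gamma_L(\bar z(\alpha))\ge c. \tag{10}$$
If the model is $2(J+L)$-wise independent, then $C$ agrees.

*Proof:* Define
$$P_t=\sum_{\alpha\in\mathcal A_t}\Gamma_L(z(\alpha))\prod_{\text{jumps}}Q_k(S_k,S_{k+1}).$$
Iterating the identity in (8), and using superadditivity and (9), we get
$$Y_t(\{i_0\})\ge(1-B_t)^+\sum_{\alpha\in\mathcal A_t}\prod_{k}Q_k(S_k,S_{k+1})\ge(1-B_t)^+P_t. \tag{11}$$
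The variable $P_t$ is a finite sum of bounded functions of at most $J+L$ matrices each. Its first two moments can therefore be computed as if the model were independent. In particular, $E[P_t]\ge c$ by (10).

To bound the second moment, extend the paths to a common length by staying at $C$. Let $Q_k^+$ be $Q_k$ with its diagonal entries replaced by $1+q_k(S)$, so that $|P_t|\le\sum_\alpha\prod_kQ_k^+(S_k,S_{k+1})$. Consider the following kernel from pairs $(S,S')$ to pairs $(T,T')$:
$$E\big[Q_k^+(S,T)Q_k^+(S',T')\big]\,e^{-4\bar q_k(S)-4\bar q_k(S')}.$$
It is substochastic, since $(1+2q)(1+2q')\le1+4q+4q'$ for $q,q'\in[0,1]$. Along each path of $\mathcal A_t$ we have $\sum_k\bar q_k(S_k)\le H+J$. Summing over pairs of paths gives $E[P_t^2]\le e^{8(H+J)}$.

Choose $t_1<t_2<\cdots$ so that the variables $P_{t_n}$ involve disjoint sets of matrices. By $2(J+L)$-wise independence, they are uncorrelated. Their centered averages thus tend to zero in $L^2$, and a.s. along a subsequence. Consequently $\limsup_nP_{t_n}\ge c$ a.s.

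By (11), almost surely $Y_t(\{i_0\})\ge c/2$ for infinitely many $t$. One of $S$ and $C\setminus S$ contains $i_0$, so Lemma 3 applies. ■

For a vector $\pi>0$, let $N(\pi)\le2^m-1$ be the number of distinct values of $\pi_S$ over nonempty sets $S$.

**Theorem 4:** Let the model have weak feedback with constant $\gamma$. Then $C$ agrees in each of the following cases:

1. the model has a common steady state $\pi>0$ in expectation and is $2N(\pi)$-wise independent;
2. the model is in $\mathcal P^*$ with constant $p$ and is $r$-wise independent with $r\ge41/(\gamma p^2)$.

*Proof:* 1) Put $N=N(\pi)$ and $p=\min_i\pi_i$. For $\emptyset\ne S\subsetneq C$, let $\tau(S,s)$ be the first $k\ge s$ with $\sum_{l=s}^k\bar W_S(l)\ge1/(2N)$. It is finite because $C$ is a component.

Let $\mathcal A_t$ consist of the paths that obey the following rule. After entering $S\ne C$ at time $s$ (including $s=t$), the path jumps at some time $k\in[s,\tau(S,s)]$ to a set $T\subseteq C$ with $\pi_T>\pi_S$.

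This family is finite, and its paths have at most $N-1$ jumps. Each stay in a set contributes less than $1/(2N)$ to $h(\alpha)$. Hence $\Gamma_1(\bar z(\alpha))=1-h(\alpha)\ge1/2$.

By Lemma 5 and (8), the sum of $\bar Q_k(S,T)$ over the pairs $(k,T)$ allowed by the rule is at least $\gamma p/(4N)-\beta_t$. For large $t$, this is at least $c_0=\gamma p/(8N)<1$. Downward induction on $\pi_S$ gives $\sum_{\alpha\in\mathcal A_t}g(\alpha)\ge c_0^{N-1}$. Apply Lemma 6 with $J=N-1$, $L=1$, $H=1/2$ and $c=c_0^{N-1}/2$.

2) Put $\kappa=1/(\gamma p^2)$, so that $\kappa\ge2/p\ge4$. Run the Markov chain with kernels $\bar Q_k$ from $S_t=\{i_0\}$. Stop it at the first time $\tau$ at which it is not a nonempty proper subset of $C$.

By Lemma 5, the stopped process $\pi_{S_k}(k)$ is a martingale in $[0,1]$ with mean $\lambda=\pi_{i_0}(t)\ge p$. Its squared increments have expected sum at most $\lambda$, so
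$$E\sum_{t\le k<\tau}\bar W_{S_k}(k)\le\kappa\lambda. \tag{12}$$
By (8), the quantities $j$ and $h$ of this random trajectory each have mean at most $\kappa\lambda$. In particular, there are a.s. finitely many jumps. Staying forever in a nonempty proper subset of $C$ would make the sum in (12) infinite, so $\tau<\infty$ a.s. Also, $\Pr(S_\tau\not\subseteq C)\le\beta_t$ by (8). Optional stopping now gives $\Pr(S_\tau=C)\ge\lambda-\beta_t$.

Let $H=4\kappa$. By Markov's inequality, $\Pr(j+h>H)\le\lambda/2$. Whenever $\beta_t<p/4$, there is thus a finite family $\mathcal A_t$ of paths with $j(\alpha)+h(\alpha)\le H$ and
$$\sum_{\alpha\in\mathcal A_t}g(\alpha)\prod_{\text{holds}}(1-\bar q_k(S_k))\ge p/4.$$

The kernel with off-diagonal entries $\bar Q_k(S,T)/e$ and diagonal entries $e^{-\bar q_k(S)}$ is substochastic, because $q/e+e^{-q}\le1$ on $[0,1]$. Hence $\sum_{\alpha\in\mathcal A_t}g(\alpha)\le e^H$.

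Let $L$ be the least odd integer with $L+1\ge4H$. By (9), replacing the product over holds by $\Gamma_L$ reduces the preceding sum by at most
$$e^H\frac{H^{L+1}}{(L+1)!}\le e^H(e/4)^{4H}\le e^{-H/2}\le e^{-4/p}\le p/8.$$
So (10) holds with $c=p/8$ and $J=\lfloor H\rfloor$. Since $2(J+L)\le10H+2\le41\kappa$, Lemma 6 applies. ■

## VI. NECESSARY AND SUFFICIENT CONDITION FOR ERGODICITY

We use two results of [1]. Every ergodic deterministic chain has infinite flow [1, Theorem 1]. The expected chain of an ergodic independent model is ergodic [1, Lemma 2].

**Theorem 5 (Infinite Flow Theorem under Limited Independence):** Let $\{W(k)\}$ be $r$-wise independent, and suppose one of the following holds:

- (i) It has weak feedback and a common steady state $\pi>0$ in expectation, and $r\ge2N(\pi)$. In particular, $r\ge2^{m+1}-2$ suffices for every such $\pi$, and $r\ge2m$ suffices for uniform $\pi$.
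- (ii) It has strong feedback and is in $\mathcal P^*$, and $r\ge\lfloor m/2\rfloor+1$.
- (iii) It has weak feedback with constant $\gamma$ and is in $\mathcal P^*$ with constant $p$, and $r\ge41/(\gamma p^2)$.

Then the model is infinite flow stable, and the following are equivalent:

- (a) $\{W(k)\}$ is ergodic.
- (b) $\{\bar W(k)\}$ is ergodic.
- (c) $\{\bar W(k)\}$ has infinite flow.
- (d) $\{W(k)\}$ has infinite flow.

*Proof:* By Theorems 3 and 4, every component agrees. Thus, almost surely, all products $\Phi(k,t)$ converge and the limiting rows within each component coincide. By (4), applied to $C$ and to its complement, the limit of $\Phi(k,t)\mathbf 1_C$ is at least $1-B_t$ on $C$ and at most $B_t$ elsewhere. Rows from different components therefore differ for large $t$. This proves infinite flow stability, and hence that (c) implies (a).

Lemma 2 shows that (c) and (d) are equivalent. By [1, Theorem 1], (a) implies (d) and (b) implies (c). Finally, under (c), the independent model with the same marginals is ergodic by what we have just proved. Then [1, Lemma 2] gives (b). ■

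Let $r_{\rm w}(m)$ be the least $r$ such that (a)–(d) are equivalent for all $r$-wise independent models on $m$ agents with weak feedback and a common steady state $\pi>0$ in expectation. Define $r_{\rm s}(m)$ in the same way for strong feedback.

**Corollary 1:** For every $m\ge2$,
$$r_{\rm s}(m)=\lfloor m/2\rfloor+1,\qquad 2^{m-4}\le r_{\rm w}(m)\le2^{m+1}-2.$$

*Proof:* The upper bounds follow from Theorem 5. The model of Theorem 1 has the uniform steady state, which gives the lower bound on $r_{\rm s}$. Theorem 2 gives the lower bound on $r_{\rm w}$ for $m\ge6$. For $m\le5$, use $r_{\rm w}(m)\ge r_{\rm s}(m)\ge2$. ■

In particular, under strong feedback and a positive common steady state, pairwise independence suffices exactly when $m\le3$.

## VII. IMPLICATIONS

### A. One-Way Gossip

At time $k$, an ordered pair $(i,j)$ of distinct agents is chosen with probability $P_{ij}(k)=P_{ji}(k)$, and agent $i$ alone moves halfway to agent $j$. The model has strong feedback and symmetric means. Suppose the choices are $(\lfloor m/2\rfloor+1)$-wise independent. By Theorem 5(ii), the algorithm is ergodic if and only if $\sum_kP_S(k)=\infty$ for every nontrivial $S$.

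### B. Link Failure Models

Let $\{W(k)\}$ have strong feedback and a common steady state $\pi>0$ in expectation. Let $F(k)$ be a matrix of failure indicators, independent of $W(k)$, whose off-diagonal entries have mean $f_k$. As in [1], put $U_{ij}(k)=W_{ij}(k)(1-F_{ij}(k))$ for $i\ne j$, and add the lost weight to the diagonal. Then $\{U(k)\}$ has strong feedback, and $\bar U(k)=f_kI+(1-f_k)\bar W(k)$ preserves $\pi$.

If the pairs $(W(k),F(k))$ are $(\lfloor m/2\rfloor+1)$-wise independent, Theorem 5(ii) shows that $\{U(k)\}$ is ergodic if and only if
$$\sum_k(1-f_k)\bar W_S(k)=\infty\quad\text{for every nontrivial }S.$$

### C. The Borel–Cantelli Lemma

Following [1], take $m=2$, and let $W(k)=\frac12\mathbf 1\mathbf 1^T$ on an event $E_k$ and $W(k)=I$ otherwise. Theorem 5(ii) then becomes the Borel–Cantelli lemma for pairwise independent events [10]. This is not a new proof, since (3) already yields that lemma. It identifies the Erdős–Rényi order $2$ as the first value of the threshold $\lfloor m/2\rfloor+1$.

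## VIII. CONCLUSION

The Infinite Flow Theorem needs only a finite order of independence. Under its original feedback and steady state hypotheses, that order is $2^m$ up to a constant factor. Bounding the diagonal entries away from zero reduces it to exactly $\lfloor m/2\rfloor+1$. We have not determined the exact value of $r_{\rm w}(m)$, or the best dependence on $\gamma$ and $p$ in Theorem 5(iii).
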